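\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On Pruning Resilient Sparsity Patterns:\\ A Threshold at Seven Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparsity pattern with $n$ rows is $k$-resilient if it keeps structural rank $n$ whenever at most $k$ of its $\star$-entries are set to zero. Such a pattern needs $(k+1)n$ entries, and this many suffice if they can be placed freely. In this paper, we ask how many are needed if they must be chosen from a given $k$-resilient pattern. The answer changes abruptly at $k=7$. For $1\le k\le 6$, every $k$-resilient pattern contains a $k$-resilient subpattern with $O(n\log^{4k+2}n)$ entries, and greedy deletion finds one in polynomial time. For every fixed $k\ge7$, there are $k$-resilient $n\times n$ patterns all of whose $k$-resilient subpatterns have $\Omega(n^2)$ entries. The proof of the upper bound translates the question into one about cuts in a digraph, and then into a knapsack inequality that first fails at seven.
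\end{abstract}

\section{Introduction}

Structural system theory studies the properties of a networked system that depend only on which links are present. Belabbas, Chen and Zelazo~\cite{BCZ} considered one such property, the full rank of the interconnection matrix, and introduced two measures of its robustness. The \emph{resilience} of a sparsity pattern counts the link failures it can tolerate. Its \emph{strong resilience} counts the disjoint full-rank subpatterns it contains. They showed that the two notions differ, but that the smallest patterns attaining degree $k$ have the same dimension $(k+1)n$ under both. We study what becomes of this agreement when links can only be removed from an existing network.

In graph theory, resilience appears as the matching preclusion number~\cite{BHVY}, which is hard to compute even for bipartite graphs~\cite{DMP}. The work closest to ours concerns a single failure. Adjiashvili, Bindewald and Michaels~\cite{ABM} showed that the minimal bipartite graphs keeping a perfect matching after any one failure are matching covered. Such minimal graphs have linearly many edges, by ear decompositions~\cite{LP}. The corresponding augmentation problem is treated in~\cite{HMS}.

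For several failures, sparse subgraphs are known to preserve edge-connectivity~\cite{NI}, single-source reachability~\cite{BCR}, and the size of a maximum matching up to a factor $3/2+\varepsilon$~\cite{AB}. None of these results preserves a perfect matching. We are not aware of earlier work on the largest size of a minimal $k$-resilient pattern for $k\ge2$.

\subsection{Problem Motivation}

In the architecture of~\cite{BCZ}, the rows of a pattern are agents, its columns are controllers, and its $\star$-entries are links. Full rank allows the agents to be passified over the network. Suppose that a network tolerates $k$ link failures, and that its operator wishes to decommission as many links as possible while keeping this guarantee.

If the network is strongly $k$-resilient, the operator keeps $k+1$ disjoint matchings, that is, $(k+1)n$ links. If it is only $k$-resilient, more links may be needed.

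\begin{example}\normalfont
For $n\ge4$, take the $n\times n$ pattern with $\star$-entries at $(1,i)$, $(i,1)$ and $(i,i)$, for $2\le i\le n$. For each such $i$, the entries $(1,i)$, $(i,1)$ and $(j,j)$, $j\notin\{1,i\}$, form a full-rank subpattern. No entry is common to all of these subpatterns, so the pattern is $1$-resilient. Every $\star$ lies in a row or column with only two $\star$'s, so none can be spared. The pattern has $3n-3>2n$ entries. \qed
\end{example}

The analogy with connectivity suggests that, for fixed $k$, such examples cost only a constant factor. We show that this is right up to logarithmic factors for $k\le6$, and wrong by a factor of order $n$ for $k\ge7$.

\subsection{Problem formulation and contributions}

A sparsity pattern $\cS(n,m)$, with $m\ge n$, is the space of real $n\times m$ matrices supported on a given set $E(\cS)$ of $\star$-entries. Its dimension is $|E(\cS)|$, and its rank is the largest rank of a matrix in it. A \emph{subpattern} is obtained by turning some $\star$-entries into $0$-entries.

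\begin{definition}[Minimal resilient patterns]
A pattern $\cS(n,m)$ is \emph{$k$-resilient} if it has rank $n$ after the removal of any set of at most $k$ of its $\star$-entries. It is \emph{minimal $k$-resilient} if, in addition, no proper subpattern is $k$-resilient. We denote by $D_k(n)$ the largest dimension of a minimal $k$-resilient pattern with $n$ rows.
\end{definition}

Thus ``$k$-resilient'' means here that the degree of resilience of~\cite{BCZ} is \emph{at least} $k$. For a minimal pattern it is exactly $k$. The number $D_k(n)$ is also the least $D$ such that every $k$-resilient pattern with $n$ rows has a $k$-resilient subpattern of dimension at most $D$. We consider two problems:
\begin{enumerate}
\item[P1:] For fixed $k$, what is the growth exponent of $D_k(n)$?
\item[P2:] For which fixed $k$ can every $k$-resilient pattern be pruned, in polynomial time, to a $k$-resilient subpattern of nearly linear dimension?
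\end{enumerate}

Theorem~\ref{thm:dense} shows that $D_k(n)=\Theta(n^2)$ for every fixed $k\ge7$. Theorem~\ref{thm:sparse} shows that $D_k(n)=O(n\log^{4k+2}n)$ for $1\le k\le6$. Together they solve both problems (Corollary~\ref{cor:main}). We do not determine whether a logarithmic factor is needed for $2\le k\le6$.

In Sec.~\ref{sec:cuts}, we attach to each entry outside a fixed matching a small cut that certifies that the entry is needed. The dense patterns are built in Sec.~\ref{sec:dense}. The upper bound has two parts. In Sec.~\ref{sec:repeat}, we show that a large family of suitably separated cuts can be recombined into a successful attack if $k\le6$. In Sec.~\ref{sec:extract}, we find such a family in any minimal pattern with too many entries.

Several ingredients are borrowed. Orienting a bipartite graph along a matching is classical; see~\cite{LP,HMS}. Increasing a flow until it accounts for the common part of a family of cuts is in the spirit of~\cite{BCR} and of flow-augmentation~\cite{KKPW}. The count in Lemma~\ref{lem:tree} is akin to the anti-isolation lemma of~\cite{PW}. We use no result from~\cite{BCR,KKPW,PW}.

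\section{Bipartite graphs, cuts, and resilience}\label{sec:cuts}

\subsection{Background on graph theory}

We identify $\cS(n,m)$ with the bipartite graph $G=(V_\alpha\cup V_\beta,E)$ whose left-nodes are the rows, whose right-nodes are the columns, and whose edges are the $\star$-entries. The pattern has rank $n$ if and only if $G$ has a \emph{left-perfect matching}, that is, a matching covering $V_\alpha$~\cite[Lemma 3]{BCZ}. We use the theorems of Hall, Menger and Ramsey in their standard forms.

For a set $H$ of edges, let $V(H)$ be the set of their ends. The \emph{density} of $H$ is
\[
\rho(H):=\max_{\varnothing\ne H'\subseteq H}\frac{|H'|}{|V(H')|},\qquad \rho(\varnothing):=0 .
\]
It is monotone and subadditive, and forests have density less than $1$.

\begin{lemma}\label{lem:classes}
Let $H$ be partitioned into classes so that each node is incident to at most $K$ classes. Then some class has density at least $\rho(H)/K$.
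\end{lemma}

\begin{proof}
Let $\theta$ be the largest density of a class $H_i$. For every $H'\subseteq H$, we have $|H'|\le\theta\sum_i|V(H'\cap H_i)|\le\theta K|V(H')|$.
\end{proof}

In a digraph, an arc $uv$ has \emph{tail} $u$ and \emph{head} $v$. It has one of four \emph{positions} relative to a node set $S$. It is \emph{inside} $S$ if $u,v\in S$, and \emph{outside} $S$ if $u,v\notin S$. It \emph{leaves} $S$ if only $u\in S$, and \emph{enters} $S$ if only $v\in S$. We write $\partial S$ for the set of arcs leaving $S$. Both $\partial(S\cup S')$ and $\partial(S\cap S')$ are contained in $\partial S\cup\partial S'$. A node \emph{reaches} another if there is a directed path, possibly of length zero, from the first to the second.

\subsection{A cut-based view on resilience}\label{sec:view}

Fix a left-perfect matching $P$ of $G$.

\begin{definition}[The weighted digraph]
The digraph $\vec G$ has node set $V_\alpha\cup V_\beta\cup\{s,t\}$. Its arcs, and their weights $(d,w)$, are:
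\begin{enumerate}
\item for $(\alpha,\beta)\in P$, an arc $\alpha\beta$ of weight $(1,0)$ and an arc $\beta\alpha$ of weight $(-1,1)$;
\item for $(\alpha,\beta)\in E-P$, an arc $\alpha\beta$ of weight $(0,1)$, which we identify with the edge;
\item for each right-node $\beta$ not covered by $P$, an arc $\beta t$ of weight $(-1,1)$.
\end{enumerate}
A \emph{cut} is a node set $S$ containing $s$ but not $t$. Its \emph{value} $(d(S),w(S))$ is the sum of the weights in $\partial S$.
\end{definition}

The node $s$ is isolated and is included only for symmetry. Every arc has $w\ge0$ and $d+w\ge0$. For a cut $S$, put $X=S\cap V_\alpha$ and $Y=S\cap V_\beta$. Then $d(S)=|X|-|Y|$, and $d(S)+w(S)$ is the number of edges of $G$ between $X$ and $V_\beta-Y$.

\begin{lemma}\label{lem:cuts}
Let $G$ be minimal $k$-resilient, with $k\ge1$, and put $q:=2k$. The following hold:
\begin{enumerate}
\item No cut has $d\ge1$ and $w\le k-1$.
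\item Every $e\in E-P$ leaves some cut $S_e$ of value $(1,k)$, and $|\partial S_e|\le q$.
\item If an arc with $d\ne0$ enters a cut, then the opposite arc exists and leaves that cut.
\item Every left-node has at most $k$ neighbors not covered by $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, suppose such a cut exists, and delete $w+1\le k$ of the $d+w$ edges between $X$ and $V_\beta-Y$. Then $X$ has at most $|Y|+d-1<|X|$ neighbors, contradicting resilience.

For item 2, minimality gives a set $F$ of at most $k$ edges such that $G-e-F$ has no left-perfect matching. By Hall's theorem, there are $X$ and $Y$ with $|Y|=|X|-1$ such that all edges between $X$ and $V_\beta-Y$ lie in $F\cup\{e\}$. The cut $\{s\}\cup X\cup Y$ has $d=1$ and $w\le k$. By item 1 we have $w=k$, so $e$ is one of these edges. The boundary has exactly $k$ arcs with $w=1$. At most $k-1$ of them have $d=-1$, because $e$ does not. Hence at most $k$ boundary arcs have weight $(1,0)$.

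Item 3 holds because an arc $\beta t$ cannot enter a cut.

For item 4, let $e\in E-P$ be incident to $\alpha$, so that $\alpha\in S_e$. Each uncovered neighbor $\beta$ of $\alpha$ contributes $\alpha\beta$ or $\beta t$ to $\partial S_e$, and both arcs have $w=1$.
\end{proof}

We fix one cut $S_e$ for each $e\in E-P$.

\medskip\noindent
\emph{Duality.} Reverse all arcs, keeping their weights, exchange $s$ and $t$, and replace each cut by its complement. This preserves the values of cuts and items 1--3 of Lemma~\ref{lem:cuts}. It exchanges the positions ``inside'' and ``outside'' and preserves the other two. We refer to this operation as \emph{duality}.

\section{Main Results}

\subsection{Dense minimal patterns for $k\ge7$}\label{sec:dense}

\begin{theorem}\label{thm:dense}
For $k\ge7$ and $n\ge7k+1$,
\[
\Big\lfloor\frac{n-2k}{5k+1}\Big\rfloor^2\le D_k(n)\le n(n+k).
\]
The lower bound holds already for $n\times n$ patterns.
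\end{theorem}

The upper bound is item 4 of Lemma~\ref{lem:cuts}. For the lower bound, put $h:=k-4\ge3$ and let $N\ge1$. We build a graph $G_N$ from $N$ \emph{light} units and $N$ \emph{heavy} units. A light unit $u$ has parameter $\tau_u=1$, and a heavy unit has $\tau_u=h$. Each unit $u$ consists of:
\begin{enumerate}
\item a \emph{tall block}, which is complete bipartite with $k+1+\tau_u$ left-nodes and $k+1$ right-nodes;
\item a \emph{wide block}, which is complete bipartite with $k+1$ left-nodes and $k+1+\tau_u$ right-nodes;
\item pairwise disjoint edges, called \emph{links}, from left-nodes of the tall block to right-nodes of the wide block. A light unit has $2$ links and a heavy unit has $h+2$.
\end{enumerate}
Add $h$ \emph{right hubs}, adjacent to all left-nodes of all tall blocks. Add $h$ \emph{left hubs}, adjacent to all right-nodes of all wide blocks. Finally, for each light unit $u$ and each heavy unit $v$, add one edge, called a \emph{bridge}, from a left-node of the tall block of $u$ to a right-node of the wide block of $v$. The graph $G_N$ has $h+N(5k+1)$ nodes on each side.

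\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We show that $G_N$ is $k$-resilient and that each of its $N^2$ bridges is needed for this.

\medskip\noindent
\emph{Resilience.} Delete at most $k$ edges. It suffices to find a matching that covers all hubs and exactly $\tau_u$ nodes on the larger side of each block of each unit $u$, using no edge inside a block. What remains of a block is then $K_{k+1,k+1}$ with at most $k$ edges deleted. This has a perfect matching, since $K_{k+1,k+1}$ is a union of $k+1$ disjoint ones.

Edges to the hubs are always available for this purpose. Indeed, the larger side of a block has at least $\tau_u+1$ nodes incident to no deleted edge.

Let the \emph{deficit} of $u$ be $\tau_u$ minus the number of its surviving links, or $0$ if this is negative. Suppose first that the total deficit is at most $h$. Choose integers $z_u$, each between the deficit of $u$ and $\tau_u$, whose sum is $h$. In unit $u$, use $\tau_u-z_u$ surviving links, and match $z_u$ further nodes of each block to hubs. This gives the required matching.

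Suppose now that the total deficit is at least $h+1=k-3$. Let $p_1$ light and $p_2$ heavy units have positive deficit. The number of deleted links is at least the total deficit plus $p_1+2p_2$, so $p_1+2p_2\le3$. The total deficit is at most $p_1+hp_2$, and $h\ge3$. Hence $p_1=p_2=1$, and one light unit $u$ and one heavy unit $v$ have lost all their links. This accounts for all $k$ deletions, so the bridge from $u$ to $v$ survives.

Use this bridge. Match the right hubs to the tall block of $v$. Match one left hub to the wide block of $u$, and the other $h-1$ to the wide block of $v$. In every other unit $u'$, use $\tau_{u'}$ links. This again gives the required matching.

\medskip\noindent
\emph{Necessity of the bridges.} Remove the bridge from $u$ to $v$, and then delete the $k$ links of $u$ and $v$. Consider the tall block of $u$, the tall blocks of all heavy units, and the wide blocks of all heavy units other than $v$. Let $X$ be the set of their left-nodes. Every neighbor of $X$ is a right-node of one of these blocks or a right hub. So $|X|$ exceeds the number of its neighbors by at least
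\[
1+Nh-(N-1)h-h=1 ,
\]
and there is no left-perfect matching.

\medskip
Take $N=\lfloor (n-2k)/(5k+1)\rfloor$, and add to $G_N$ a disjoint complete bipartite graph so as to have $n$ nodes on each side. The added graph has at least $k+4$ nodes per side, so the result is $k$-resilient. Each of its minimal $k$-resilient subgraphs contains all $N^2$ bridges.
\end{proof}

\subsection{Recombining cuts for $k\le6$}\label{sec:repeat}

We now turn to the opposite bound.

\begin{theorem}\label{thm:sparse}
There is a constant $C_0$ such that, for $1\le k\le6$ and $n\ge2$, every minimal $k$-resilient pattern with $n$ rows has dimension at most $C_0\,n(\log n)^{4k+2}$.
\end{theorem}

In $G_N$, the attack that needs a bridge combines two different kinds of unit, and repeating either kind alone is too expensive for the attacker. The next lemma says that this cannot be arranged with a budget of six.

\begin{lemma}\label{lem:knapsack}
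Let $k\le6$ and $\ell\ge1$. Let $v_i=(d_i,w_i)$, for $0\le i\le\ell$, be integer pairs with $w_i\ge0$ and $d_i+w_i\ge0$, such that $\sum_id_i=1$ and $\sum_iw_i\le k-1$. Then there are $i\ge1$ and $p\in\{0,\dots,6\}$ with
\[
d_0+pd_i\ge1\qquad\text{and}\qquad w_0+pw_i\le k-1 .
\]
\end{lemma}

\begin{proof}
Let $I=\{i\ge1\mid d_i>0\}$. If $I$ is empty, take $p=0$. Otherwise, put $\bar d=\sum_{i\in I}d_i$ and $\bar w=\sum_{i\in I}w_i$. We have
\[
\bar d+\bar w\le k\le 6,\qquad d_0\ge1-\bar d,\qquad w_0\le k-1-\bar w .
\]
If the conclusion fails, then the choice $p=\lceil\bar d/d_i\rceil$ gives
\begin{equation}\label{eq:knap}
\lceil\bar d/d_i\rceil\,w_i\ge\bar w+1\qquad\text{for all } i\in I .
\end{equation}
So $|I|\ge2$, and $w_i\ge1$ for $i\in I$. If $|I|\ge3$, then $\bar d+\bar w\le6$ forces $|I|=3$ and $d_i=w_i=1$ on $I$. In that case~\eqref{eq:knap} reads $3\ge4$.

Hence we may take $I=\{1,2\}$ with $d_1\le d_2$. Then~\eqref{eq:knap} gives
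\[
w_2\ge w_1+1\qquad\text{and}\qquad\lceil d_2/d_1\rceil\,w_1\ge w_2+1 .
\]
If $w_1\ge2$, then $\bar d+\bar w\ge2+5$. If $w_1=1$, then $d_2\ge3$, and $\bar d+\bar w\ge4+3$. Both contradict $\bar d+\bar w\le6$.
\end{proof}

For $k=7$, the lemma fails with $v_0=(-3,3)$, $v_1=(1,1)$ and $v_2=(3,2)$. These pairs correspond to the hubs, a light unit and a heavy unit of $G_N$.

In the rest of this subsection and in the next, $G$ is minimal $k$-resilient and we use the notation of Sec.~\ref{sec:view}.

\begin{definition}[Separated family]\label{def:sep}
Let $e_i=a_ib_i$, for $1\le i\le R$, be distinct arcs of $E-P$, and put $S_i:=S_{e_i}$. Let $Z_i$ consist of $s$, $t$ and the ends of the arcs of $\partial S_i$. The family is \emph{separated} if there are at most $q$ arc-disjoint paths in $\vec G$, starting in $\bigcap_iS_i$ and ending outside $\bigcup_iS_i$, such that the following hold in the digraph $\vec G'$ obtained by reversing these paths:
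\begin{enumerate}
\item[(i)] No $b_i$ reaches any $a_j$.
\item[(ii)] Let $i\ne j$ and $y\in Z_i$. If $b_j$ reaches $y$, then $y\in S_j$. If $y$ reaches $a_j$, then $y\notin S_j$.
\end{enumerate}
\end{definition}

This definition is invariant under duality. The symbol $\partial$, and values of cuts, always refer to $\vec G$.

\begin{proposition}\label{prop:nosep}
There is a constant $R$ such that, for $k\le6$, there is no separated family of size $R$.
\end{proposition}

\begin{proof}
Suppose that there is one. We will split most of the weight of a cut $S_i$ into pairs $v_0,\dots,v_\ell$ as in Lemma~\ref{lem:knapsack}, in such a way that every $v_0+pv_j$, for $j\ge1$ and $0\le p\le6$, is the value of a cut. This contradicts item 1 of Lemma~\ref{lem:cuts}.

Let $U$ consist of $s$ and all nodes reached in $\vec G'$ from $b_1,\dots,b_R$. By (ii), $U$ is a cut, and by (i), every $e_i$ enters $U$. No arc of $\vec G'$ leaves $U$. Hence $\partial U$ consists of arcs of the reversed paths, at most one from each, and $|\partial U|\le q$.

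\medskip\noindent
\emph{Step 1: a uniform subfamily.} List each $\partial S_i$ as $\xi_i^1,\xi_i^2,\dots$, with $\xi_i^1=e_i$, and call the superscripts \emph{slots}. Put $r:=6\cdot3^q+8$. If $R$ is large enough, Ramsey's theorem gives $r$ indices, which we rename $1,\dots,r$ in order, such that all lists have the same length and:
\begin{enumerate}
\item[(U1)] The weight of $\xi_i^\sigma$ and its position relative to $U$ depend only on $\sigma$.
\item[(U2)] For $i\ne j$, whether $\xi_i^\sigma=\xi_j^\sigma$ depends only on $\sigma$. The position of $\xi_i^\sigma$ relative to $S_j$ depends only on $\sigma$ and on whether $j<i$ (an \emph{earlier} cut) or $j>i$ (a \emph{later} cut).
\item[(U3)] Each end of an arc of $\partial U$ lies in all of $S_1,\dots,S_r$ or in none.
\end{enumerate}
The number of colors needed is bounded in terms of $q\le12$.

Call a slot \emph{fixed} if $\xi_i^\sigma$ does not depend on $i$. In any other slot the $r$ arcs are distinct. Such an arc $\xi_i^\sigma$ leaves neither $U$ nor any $S_j$ with $j\ne i$. Otherwise, one of $\partial U$, $\partial S_1$, $\partial S_r$ would have at least $r-1>q$ arcs. The same count, applied to the opposite arcs through item 3 of Lemma~\ref{lem:cuts}, shows:
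\begin{equation}\label{eq:zero}
\text{a non-fixed slot whose arcs enter $U$ or some $S_j$ has } d=0 .
\end{equation}
Each non-fixed slot is therefore of exactly one of the following kinds:
\begin{itemize}
\item \emph{outer}: its arc is outside both the earlier and the later cuts;
\item \emph{inner}: its arc is inside both the earlier and the later cuts;
\item \emph{sliding}: its arc is inside the earlier cuts and outside the later ones, or vice versa;
\item \emph{idle}: its arc enters the earlier cuts or the later cuts.
\end{itemize}
Slot $1$ is not fixed and has weight $(0,1)$. Let $v_{\rm base}$ be the total weight of the fixed and sliding slots. Let $v_{\rm out}$ and $v_{\rm in}$ be the total weights of the outer and of the inner slots. Duality exchanges outer and inner slots and preserves the other kinds.

\medskip\noindent
\emph{Step 2: repeating the outer slots.} For $i\in\{1,3\}$, define
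\[
A_i:=(S_i\cap S_{i+1})\cup(S_{r-i}\cap S_{r-i+1}).
\]
Fixed arcs leave $A_i$. The other candidates for $\partial A_i$ are the non-fixed arcs of the four indices involved.

An arc of index $i$ has the same position relative to $A_i$ as relative to the later cuts, so it does not leave $A_i$. For an arc of index $i+1$, the head is in $A_i$ if and only if it is in the later cuts. The tail is in $A_i$ if and only if it is in the earlier or in the later cuts. So this arc leaves $A_i$ exactly when it is inside the earlier cuts and outside the later ones. The indices $r-i+1$ and $r-i$ are symmetric to these.

Thus $\partial A_i$ consists of the fixed arcs and one arc from each sliding slot, of index $i+1$ or $r-i$. For $i+1<j<r-i$, we also obtain from (U2):
\begin{enumerate}
\item[(a)] The sliding arcs in $\partial A_i$ are outside $S_j$.
\item[(b)] The outer arcs of index $j$ are outside $A_i$, and its sliding arcs are inside $A_i$. Its inner and idle arcs have their heads in $A_i$.
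\end{enumerate}
Call $5,\dots,r-4$ the \emph{middle} indices. For a set $J$ of middle indices, put
\[
T_i(J):=A_i\cup\bigcup_{j\in J}S_j .
\]
By (a) and (b), $\partial T_i(J)$ is the disjoint union of $\partial A_i$ and the outer arcs with index in $J$. So $T_i(J)$ has value $v_{\rm base}+|J|v_{\rm out}$. By duality, there is also a cut of value $v_{\rm base}+|J|v_{\rm in}$.

\medskip\noindent
\emph{Step 3: the case where slot $1$ is sliding or idle.} Consider the cut
\[
T:=T_3(J)\cup(A_1\cap U).
\]
Its boundary lies in $\partial T_3(J)\cup\partial A_1\cup\partial U$. We examine these arcs in turn.
\begin{itemize}
\item Fixed arcs leave $T$. So do the outer arcs with index in $J$, since they are outside $A_1$.
\item A sliding arc of $\partial A_3$ is inside $A_1$ by (b). It leaves $T$ exactly when it is outside $U$.
\item A sliding arc of $\partial A_1$ is outside $T_3(J)$ by (a). It leaves $T$ exactly when it is inside $U$.
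\item By (U3), an arc of $\partial U$ leaves $T$ only if it leaves every $S_i$, in which case it is fixed.
\end{itemize}
Let $v_0$ be the total weight of the fixed slots and of the sliding slots that do not enter $U$. We have shown that $T$ has value $v_0+|J|v_{\rm out}$. By duality, some cut has value $v_0+|J|v_{\rm in}$.

The slots not counted in $v_0$, $v_{\rm out}$ or $v_{\rm in}$ all have $d=0$, by~\eqref{eq:zero}. They include slot $1$, because $e_i$ enters $U$. Hence $v_0+v_{\rm out}+v_{\rm in}$ has $d=1$ and $w\le k-1$. Lemma~\ref{lem:knapsack} gives the contradiction.

\medskip\noindent
\emph{Step 4: the case where slot $1$ is outer or inner.} By duality, assume it is outer. Let $W\subseteq U$ be the set of nodes reached in $\vec G'$ from the nodes $b_j$ with $j$ a middle index. Put $U':=A_1\cup W$. We claim that
\begin{equation}\label{eq:same}
\partial U'=\partial A_1 .
\end{equation}
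A head of an arc of $\partial A_1$ lies in $Z_2\cup Z_{r-1}$, and lies in no $S_j$ with $j$ a middle index. By (ii), it is not in $W$. So $\partial A_1\subseteq\partial U'$.

Conversely, suppose that an arc leaves $U'$ from a node $u\in W-A_1$. Since no arc of $\vec G'$ leaves $W$, this arc lies on one of the reversed paths. The part of that path from its start to $u$ lies in $W$. It starts in $A_1$ and ends outside $A_1$, so it contains an arc of $\partial A_1$ with head in $W$. We have just excluded this, and~\eqref{eq:same} follows.

An outer arc with a middle index is outside $A_1$. By~\eqref{eq:same}, neither it nor its opposite can leave $U'$. So it is outside $U'$, or inside $U'$, or it enters $U'$ and has $d=0$. The arc $e_j$ enters $U'$, since $b_j\in W$, $a_j\notin A_1$, and $a_j\notin W$ by (i).

There are $6\cdot3^q$ middle indices. Six of them agree, in every outer slot, on the position relative to $U'$. For these six, let $v_1$ and $v_2$ be the total weights of the outer slots that are outside and inside $U'$, respectively. If $J$ is a subset of the six indices, then~\eqref{eq:same} and Step 2 show that
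\[
T_1(J)\cup U'\ \text{ has value }\ v_{\rm base}+|J|v_1,
\qquad
T_1(J)\cap U'\ \text{ has value }\ v_{\rm base}+|J|v_2 .
\]
Step 2 also provides cuts of value $v_{\rm base}+|J|v_{\rm in}$. The slots not counted in $v_{\rm base}$, $v_1$, $v_2$ or $v_{\rm in}$ have $d=0$ and include slot $1$. Lemma~\ref{lem:knapsack} again gives the contradiction.
\end{proof}

\subsection{Finding a separated family}\label{sec:extract}

The result of this subsection holds for every $k\ge1$. Let $\nu$ be the number of nodes of $\vec G$, and put $L:=\lceil\log_2\nu\rceil+1$.

\begin{proposition}\label{prop:sep}
For every $k$ and $R$ there is a constant $C$ such that, if $\rho(E-P)\ge(CL^2)^{q+1}$, then there is a separated family of size $R$.
\end{proposition}

We first choose the paths of Definition~\ref{def:sep}. Put $\Gamma:=CL^2$, with $C$ large in terms of $k$ and $R$. For a nonempty $H\subseteq E-P$, let $\lambda(H)$ be the largest number of arc-disjoint paths in $\vec G$ from $\bigcap_{e\in H}S_e$ to the complement of $\bigcup_{e\in H}S_e$. Then $\lambda(H)\le q$.

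Let $\lambda\ge0$ be the largest integer for which some $H_0$ satisfies
\[
\lambda(H_0)\ge\lambda\qquad\text{and}\qquad\rho(H_0)\ge\Gamma^{q+1-\lambda}.
\]
It exists by hypothesis. Put $\theta:=\Gamma^{q-\lambda}\ge1$. Choose $\lambda$ such paths for $H_0$, and let $\vec G'$ be obtained by reversing them. From now on, ``reaches'' refers to $\vec G'$.

If a node set $S$ contains the starts of the paths and none of their ends, then exactly $|\partial S|-\lambda$ arcs of $\vec G'$ leave it. In particular, at most $q$ arcs of $\vec G'$ leave $S_e$, for $e\in H_0$. Moreover,
\begin{equation}\label{eq:max}
\text{if $x$ reaches $y$, then }\ \rho\big(\{e\in H_0\mid x\in S_e,\ y\notin S_e\}\big)<\theta .
\end{equation}
To see this, let $H'$ be the set in~\eqref{eq:max}, and assume it is nonempty. Any $S$ between $\bigcap_{H'}S_e$ and $\bigcup_{H'}S_e$ contains $x$ and not $y$. So some arc of $\vec G'$ leaves it, and $|\partial S|\ge\lambda+1$. By Menger's theorem, $\lambda(H')\ge\lambda+1$. The maximality of $\lambda$ gives~\eqref{eq:max}.

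Let $H$ be obtained from $H_0$ by discarding the arcs on the paths. Then $H$ consists of arcs of $\vec G'$, and $\rho(H)\ge\Gamma\theta-q\ge\Gamma\theta/2$. The next lemma shows that few arcs of $H$ violate condition (ii) at a given node.

\begin{lemma}\label{lem:tree}
For a node $y$, let $B(y)$ be the set of $e=ab\in H$ such that either $b$ reaches $y$ and $y\notin S_e$, or $y$ reaches $a$ and $y\in S_e$. Then $\rho(B(y))\le4^{q+1}L\theta$.
\end{lemma}

\begin{proof}
By duality and subadditivity, it suffices to show that the arcs satisfying the first alternative have density at most $2\cdot4^qL\theta$.

Let $\mathcal T$ be a tree in $\vec G'$, directed towards $y$, that spans all nodes reaching $y$. We use its centroid decomposition into \emph{pieces}. The first piece is $\mathcal T$. Each piece $Q$ has a \emph{center} $x_Q$ such that the components of $Q-x_Q$ have at most half as many nodes as $Q$, and these components are the children of $Q$. There are at most $L$ generations. An arc of $\mathcal T$ leaving a piece ends at the center of a proper ancestor of that piece.

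Assign each arc $e=ab$ under consideration to the largest piece $Q$ containing $b$ with $x_Q\in S_e\cup\{b\}$. Such a piece exists, since $b$ is a center. The arcs assigned to $Q$ either have head $x_Q$, or belong to the set in~\eqref{eq:max} with $x=x_Q$. So they have density at most $\theta+1\le2\theta$. By Lemma~\ref{lem:classes}, it remains to show that each node is incident to at most $4^qL$ of these classes. A right-node lies in at most $L$ pieces, so only left-nodes need an argument.

Fix a left-node $a$. Let $\mathcal Q$ consist of the pieces to which an arc at $a$ is assigned, together with their ancestors. This is a rooted tree. Let $Q$ be a leaf of $\mathcal Q$, and let $e$ be an arc at $a$ assigned to $Q$. Then $S_e$ contains $a$, but contains neither $y$ nor the center of any proper ancestor of $Q$.

Call $Q'\in\mathcal Q$ a \emph{side piece} if its parent is a proper ancestor of $Q$ and it does not contain $Q$. Side pieces are pairwise disjoint. Each side piece $Q'$ contains a node $b'$ with $ab'\in H$. Walk from $a$ to $b'$, and then along $\mathcal T$ until reaching $y$ or leaving $Q'$. This walk starts in $S_e$ and ends outside it, and each of its arcs has an end in $Q'$. So $Q'$ contains an end of one of the at most $q$ arcs of $\vec G'$ leaving $S_e$. Hence there are at most $2q$ side pieces.

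Now descend from the root of $\mathcal Q$, choosing a child uniformly at random at each step. A step with $c$ choices accounts for $c-1$ side pieces, and $1/c\ge2^{-(c-1)}$. So each leaf is reached with probability at least $2^{-2q}$. Therefore $\mathcal Q$ has at most $4^q$ leaves, and at most $4^qL$ members.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We secure the two conditions of Definition~\ref{def:sep} in turn.

\medskip\noindent
\emph{Condition (i).} Number the strongly connected components of $\vec G'$ by distinct binary words of length $L-1$, so that the number never decreases along an arc. Classify each $ab\in H$ by the longest common prefix of the numbers of $a$ and $b$. Each node is incident to at most $L$ classes. By Lemma~\ref{lem:classes}, some class $H_1$ has
\[
\rho(H_1)\ge CL\theta/2 .
\]
If its prefix is a full word, then all ends of arcs of $H_1$ lie in one component. For any $y$ in that component, we then have $H_1\subseteq B(y)$. This contradicts Lemma~\ref{lem:tree} when $C>2\cdot4^{q+1}$.

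So the prefix is followed by $0$ for every tail of an arc of $H_1$, and by $1$ for every head. Thus no such head reaches any such tail.

\medskip\noindent
\emph{Condition (ii).} Choose a nonempty $H_2\subseteq H_1$ with $|H_2|=\rho(H_1)|V(H_2)|$. Then $|H_2|\ge C$. By Lemma~\ref{lem:tree}, each set $B(y)$ contains at most a fraction $2\cdot4^{q+1}/C$ of $H_2$.

Draw $e_1,\dots,e_R$ independently and uniformly from $H_2$. We have $|Z_i|\le2q+2$. The probability that, for some $i\ne j$, either $e_j=e_i$ or $e_j\in B(y)$ for some $y\in Z_i$, is at most
\[
R^2\,\frac{1+(2q+2)\cdot2\cdot4^{q+1}}{C}.
\]
This is less than $1$ for large $C$. Any other outcome is a separated family.
\end{proof}

\subsection{Solutions to Problems P1 and P2}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $G$ be minimal $k$-resilient, with $k\le6$, and discard its isolated right-nodes. By item 4 of Lemma~\ref{lem:cuts}, at most $(k+2)n$ nodes remain, so $L=O(\log n)$. Propositions~\ref{prop:nosep} and~\ref{prop:sep} give $\rho(E-P)<(CL^2)^{2k+1}$ for an absolute constant $C$. Hence
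\[
|E|\le n+(k+2)\,n\,(CL^2)^{2k+1}=O(n\log^{4k+2}n).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
For fixed $k\ge1$,
\[
\lim_{n\to\infty}\frac{\log D_k(n)}{\log n}=
\begin{cases}1&\text{if }k\le6,\\ 2&\text{if }k\ge7.\end{cases}
\]
For $k\le6$, a $k$-resilient subpattern of dimension $O(n\log^{4k+2}n)$ can be extracted from any $k$-resilient pattern in polynomial time. For $k\ge7$, a $k$-resilient subpattern of dimension $o(n^2)$ need not exist.
\end{corollary}

\begin{proof}
The limit and the last statement follow from Theorems~\ref{thm:dense} and~\ref{thm:sparse}, together with $D_k(n)\ge n$.

For the algorithm, scan the $\star$-entries once, in any order, and remove each entry whose removal leaves a $k$-resilient pattern. Each test takes $O(|E|^k)$ maximum matching computations. Resilience is monotone under adding entries, so an entry that could not be removed when scanned cannot be removed later. The output is therefore minimal, and Theorem~\ref{thm:sparse} applies.
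\end{proof}

\section{Conclusion}

We have determined, for every fixed $k$, the growth exponent of the number of $\star$-entries that must be retained in order to keep a pattern $k$-resilient. Under strong resilience, $(k+1)n$ entries always suffice. Under resilience, nearly linearly many suffice for up to six failures, and quadratically many can be necessary from seven failures on. Both halves of the result come from the knapsack inequality of Lemma~\ref{lem:knapsack}.

Our upper bound relies on Ramsey's theorem, so its constant is very large, and we have not optimized the power of the logarithm. We leave open whether $D_k(n)=O(n)$ for $2\le k\le6$.

\end{document}
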